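\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{exam}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\D}{\mathbb{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Invertibility of the Girsanov transformation for Malliavin differentiable integrands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $B$ be a Brownian motion and $u$ an adapted process. We prove that if $u$ is locally Malliavin differentiable as an $L^2[0,T]$-valued random variable, then $B-\int_0^\cdot u_tdt$ generates the same filtration as $B$. The path-dependent equation with drift $u$ then has at most one solution of finite energy, and it has a strong one exactly when the Girsanov exponential has mean one. The same holds if the chaos expansion of $u$ has mean square tail $o(1/N)$, but it fails for a bounded drift with tail $O(1/N)$. A parallel criterion for densities covers every density of bounded variation. We apply it to Brownian motion conditioned on a set of finite perimeter, to the innovations problem with differentiable feedback, and to the planar Edwards polymer.
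\end{abstract}

\section{Introduction}
Let $B=(B_t)_{t\in[0,T]}$ be the coordinate process on the $d$-dimensional Wiener space $(\Omega,\F,P)$, with augmented filtration $\mathbb F=(\F_t)$. To an adapted process $u$ with $\|u\|^2:=\int_0^T|u_t|^2dt<\infty$ a.s. we attach
\begin{equation}\label{ZU}
Z^u=\exp\left(\int_0^Tu_t\cdot dB_t-\frac12\|u\|^2\right),\qquad U_t=B_t-\int_0^tu_sds.
\end{equation}
When $\|u\|$ is bounded, these exponentials have two classical uses. They give a Gaussian tail bound for the running supremum of the It\^o integral. They also make $B$, under the measure $Z^uP$, a weak solution of
\begin{equation}\label{sde}
X_t=W_t+\int_0^tu_s(X)ds,\quad 0\le t\le T,
\end{equation}
driven by the Brownian motion $W=U$.

For the first use, Dung \cite{Dung} obtained tail bounds in which boundedness is traded for a condition on the Malliavin derivative, such as
\begin{equation}\label{dung}
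\|Du\|^2=\int_0^T\int_0^t|D_ru_t|^2drdt\le c\|u\|^{2\alpha}\quad a.s.,\qquad 0\le\alpha\le1,
\end{equation}
imposed on $u$ or on a majorant of $u$. For the second use, boundedness does not decide whether the solution is strong, that is, whether $B$ can be recovered from $U$. Tsirelson \cite{Ts} found a bounded drift for which it cannot. An equivalent change of measure can even produce a filtration that no Brownian motion generates \cite{DFST}. We ask whether finiteness of the quantity in (\ref{dung}) excludes this loss of information.

The closest earlier result that we know is due to \"Ust\"unel and Zakai \cite{UZ}. They proved that $U$ is almost surely invertible when $u$ has a Malliavin derivative in $L^p$ and
\begin{equation}\label{uz}
\exp\left(\frac12\|Du\|^2+\int_0^Tu_t\cdot dB_t\right)\in L^q,\qquad \frac1p+\frac1q=1.
\end{equation}
Invertibility has also been characterized by equality between energy and relative entropy \cite{Us,La}, and the problem for a prescribed density is discussed in \cite{FUZ}. Strong solutions are known for bounded measurable Markovian drifts \cite{Ve} and for irregular path-dependent drifts of special forms, see e.g. \cite{Ba,BHP}.

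We show that no moment of $Du$ is needed. By Theorem \ref{main1}, $U$ generates $\mathbb F$ whenever $u$ is locally Malliavin differentiable as an $L^2[0,T]$-valued random variable. The condition $EZ^u=1$ is then necessary and sufficient for (\ref{sde}) to have a strong solution with $\|u(X)\|<\infty$. This covers every square integrable $u$ that itself satisfies (\ref{dung}).

We also locate the regularity at which the conclusion breaks down. Let $\Pi_N$ be the projection on the Wiener chaoses of order at most $N$. For square integrable $u$, Corollary \ref{chaos} shows that
\begin{equation}\label{thr}
E\|u-\Pi_Nu\|^2=o(1/N)
\end{equation}
is enough, and Example \ref{ex} shows that $O(1/N)$ is not. The drift in that example is bounded, so a differentiable majorant does not suffice here. It is also Lipschitz along the Cameron--Martin space, so a bound on the operator norm of $Du$ does not suffice either. Our conditions are sharp in this sense. They are not necessary, as the Markovian case shows.

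Theorem \ref{main2} gives a criterion that involves only a probability density $\rho$, which may vanish. In particular, if $\rho$ has bounded variation, then under $\rho P$ the filtration of $B$ is generated by the Brownian motion of Girsanov's theorem.

The key observation is that every point on the segment between two solutions is a Brownian motion with drift, and that its Girsanov weight is log-concave along the segment. One positive random weight therefore controls the whole segment in $L^1$. Interpolation between two solutions is a familiar device for Markovian equations, see e.g. \cite{KR}, and the logarithmic functional that we estimate is borrowed from Crippa and De Lellis \cite{CDL}.

Section \ref{pre} collects notation and standard facts. Section \ref{mr} contains the two theorems and the example. Section \ref{app} treats conditioned Brownian motion, the innovations problem and the planar Edwards polymer.

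\section{Preliminaries}\label{pre}
We refer to \cite{Nu} for Malliavin calculus. Put $H=L^2([0,T];\mathbb R^d)$. We write $\|\cdot\|$ both for its norm and for the $L^2$ norm of a matrix-valued kernel on $[0,T]^2$. Let $\mathcal S$ be the class of random variables $F=f(B_{t_1},\dots,B_{t_n})$ with $f\in C_b^\infty$. For these,
$$D_rF=\sum_i\nabla_if(B_{t_1},\dots,B_{t_n})1_{\{r\le t_i\}}.$$
The space $\D^{1,p}$ is the closure of $\mathcal S$ for the norm $(E|F|^p+E\|DF\|^p)^{1/p}$. The space $\D^{1,p}(H)$ is obtained in the same way from finite sums $\sum F^jh^j$ with $F^j\in\mathcal S$ and $h^j\in H$. If $v\in\D^{1,1}(H)$ is adapted, then $D_rv_t=0$ for $r>t$. We write $u\in\D^{1,1}_{loc}(H)$ if, for every $\eps>0$, there is $v\in\D^{1,1}(H)$, not necessarily adapted, with $P(u\ne v)<\eps$. A random variable has \emph{bounded variation} if it is an $L^1$ limit of variables $F^n\in\D^{1,1}$ with $\sup_nE\|DF^n\|<\infty$, see \cite{FH}.

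For $G\in L^1(P)$, we denote by $G_t$ the continuous version of $E[G|\F_t]$, and we set $\F_t=\F_T$ for $t>T$. We always choose versions of adapted processes for which $u_t(w)$ is Borel in $(t,w)$ and depends only on $w|_{[0,t]}$.

Solutions of (\ref{sde}) live on an auxiliary space with probability $\bP$, expectation $\bE$, a filtration $(\mathcal G_t)$ satisfying the usual conditions, and a $(\mathcal G_t)$-Brownian motion $W$. A \emph{drifted Brownian motion} is a process $X=W+\int_0^\cdot a_tdt$ with $a$ progressively measurable and $\|a\|<\infty$ a.s. We put
$$\cE_t(a)=\exp\left(-\int_0^ta_s\cdot dW_s-\frac12\int_0^t|a_s|^2ds\right).$$
A \emph{solution} of (\ref{sde}) is a drifted Brownian motion with $a=u(X)$. Thus finite energy is part of the definition. The solution is \emph{strong} if it is adapted to the augmented filtration of $W$.

\begin{lem}\label{gir}
The law of a drifted Brownian motion $X$ is absolutely continuous with respect to $P$. For $G\in L^1(P)$, the process $\cE_t(a)G_t(X)$ is a continuous local martingale, and
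$$\bE|\cE_\sigma(a)G_\sigma(X)|\le E|G|$$
for every stopping time $\sigma\le T$.
\end{lem}
\begin{proof}
Let $\sigma_k=\inf\{t:\int_0^t|a_s|^2ds\ge k\}\wedge T$ and $X^k=W+\int_0^{\cdot\wedge\sigma_k}a_sds$. Under $\cE_{\sigma_k}(a)\bP$, the process $X^k$ is a $(\mathcal G_t)$-Brownian motion, so $G_t(X^k)$ is a martingale. Almost surely $\sigma_k=T$ for large $k$. The assertions follow from Bayes' rule and Fatou's lemma.
\end{proof}

Suppose that $\|u\|<\infty$ $P$-a.s. and that $X$ solves (\ref{sde}). Then $\cE_T(a)Z^u(X)=1$, so Lemma \ref{gir} gives $\bE G(X)\le E[Z^uG]$ for bounded $G\ge0$. Since $EZ^u\le1$, it follows that
\begin{equation}\label{law}
EZ^u=1\quad\text{and}\quad X\text{ has law }Z^uP.
\end{equation}

More generally, let $Q=\rho P$ be a probability measure. Write $\rho_t=1+\int_0^t\phi_s\cdot dB_s$ and $u^\rho_t=\phi_t\rho_t^{-1}1_{\{\rho_t>0\}}$. By Girsanov's theorem, $\|u^\rho\|<\infty$ $Q$-a.s., the \emph{innovation process} $W^\rho=B-\int_0^\cdot u^\rho_tdt$ is a $Q$-Brownian motion, and
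\begin{equation}\label{dens}
\rho_t=\exp\left(\int_0^tu_s^\rho\cdot dW_s^\rho+\frac12\int_0^t|u_s^\rho|^2ds\right)\quad Q\text{-a.s.}
\end{equation}

\begin{lem}[Yamada--Watanabe]\label{yw}
Suppose that any two solutions of (\ref{sde}) with drift $u^\rho$, both of law $Q$ and driven by the same $W$, coincide. Then, under $Q$, the process $B$ is adapted to the augmented filtration of $W^\rho$.
\end{lem}
\begin{proof}
See \cite[Section 5.3.D]{KS}. The argument applies uniqueness only to two copies of the given weak solution that are conditionally independent given $W$.
\end{proof}

\begin{lem}\label{weak}
Let $M$ be a continuous local martingale in a separable Hilbert space, with scalar quadratic variation $\langle M\rangle$. If $\bE\|M_\sigma\|\le c$ for all stopping times $\sigma\le T$, then
$$\bP\Big(\sup_t\|M_t\|\ge x\Big)\le\frac cx,\qquad\bP\big(\langle M\rangle_T\ge x^2\big)\le\frac{2c}x,\qquad x>0.$$
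\end{lem}
\begin{proof}
Take $\sigma=\inf\{t:\|M_t\|\ge x\}\wedge T$. Markov's inequality gives the first bound. The second follows from the first and from $\bE\langle M\rangle_\sigma\le\bE[\|M_\sigma\|^2;\|M_0\|<x]\le cx$.
\end{proof}

\begin{lem}\label{fisher}
Let $u\in\D^{1,2}(H)$ be adapted, with $EZ^u=1$ and $I:=E[Z^u(\|u\|+\|Du\|)]<\infty$. Then $Z^u\in\D^{1,1}$ and $E\|DZ^u\|\le CI$, where $C$ is an absolute constant.
\end{lem}
\begin{proof}
We have $\int_0^Tu_t\cdot dB_t\in\D^{1,2}$ by \cite[Lemma 1.3.4]{Nu}, and $\|u\|^2\in\D^{1,1}$. Hence $\ln Z^u\in\D^{1,1}$ and
$$D_r\ln Z^u=u_r+\int_r^TD_ru_t\cdot dU_t.$$
The Burkholder--Davis--Gundy inequality under $Z^uP$ gives $E[Z^u\|D\ln Z^u\|]\le CI$. Now apply the chain rule to $\varphi_k(\ln Z^u)$, where $\varphi_k(x)=\int_{-\infty}^x\min(e^y,k)dy$, and let $k\to\infty$.
\end{proof}

\section{Main results}\label{mr}
For a kernel $K$ and $\eta>0$, put
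$$\|K\|_\eta^2=\iint_{|t-r|\le\eta}|K(t,r)|^2drdt.$$
We begin with a mean value formula between two drifted Brownian motions.

\begin{lem}\label{seg}
Let $X$ and $Y$ be drifted Brownian motions with the same $W$ and with drifts $a$ and $a+h$. Put $X^s=(1-s)X+sY$ and $m=\min\{\cE_T(a),\cE_T(a+h)\}$. Then
\begin{equation}\label{seg1}
\bE[mG(X^s)]\le EG\quad\text{for all Borel }G\ge0\text{ and }s\in[0,1].
\end{equation}
If $v\in\D^{1,1}(H)$, then the kernel $K(t,r)=\int_0^1(D_rv_t)(X^s)ds$ is a.s. well defined and square integrable. Moreover,
\begin{equation}\label{seg2}
v_t(Y)-v_t(X)=\int_0^TK(t,r)h_rdr\ \text{ for a.e. }t,\qquad\bE[m\|K\|_\eta]\le E\|Dv\|_\eta.
\end{equation}
If $v$ is adapted, then $K(t,r)=0$ for $r>t$.
\end{lem}
\begin{proof}
The process $X^s$ has drift $a+sh$, and
$$\ln\cE_T(a+sh)=-\int_0^Ta_t\cdot dW_t-s\int_0^Th_t\cdot dW_t-\frac12\|a+sh\|^2$$
is concave in $s$. So $\cE_T(a+sh)\ge m$, and (\ref{seg1}) follows from Lemma \ref{gir}.

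By (\ref{seg1}) and Fubini's theorem,
$$\bE\Big[m\int_0^1\|Dv\|_\eta(X^s)ds\Big]\le E\|Dv\|_\eta.$$
Since $m>0$, the case $\eta=T$ shows that $K$ exists a.s. as a Bochner integral. The general case gives the inequality in (\ref{seg2}).

For smooth $v$, the identity in (\ref{seg2}) is the fundamental theorem of calculus. Let smooth $v^n$ converge to $v$ in $\D^{1,1}(H)$. By (\ref{seg1}), the variables $v^n(X)$, $v^n(Y)$ and $K^n$ converge to $v(X)$, $v(Y)$ and $K$ in $L^1(m\bP)$, hence in probability. So the identity passes to the limit. The last assertion holds because each $X^s$ has an absolutely continuous law.
\end{proof}

For an adapted process $u$, define
\begin{equation}\label{Ru}
\cR(u)=\inf_{0<\eta\le T}\ \liminf_{\eps\to0}\frac1{\sqrt{\ln(1/\eps)}}\inf_v\left(\frac{E\|u-v\|}\eps+E\|Dv\|_\eta\right),
\end{equation}
where $v$ ranges over the adapted elements of $\D^{1,1}(H)$. For instance, $\cR(u)=0$ if $u$ is an $L^1$ limit of such processes with $E\|Dv\|$ bounded. The definition allows the derivatives to diverge slowly, and it only involves derivatives with respect to the recent past.

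\begin{thm}\label{main1}
Let $u$ be adapted, with $\|u\|<\infty$ a.s. Assume that $u\in\D^{1,1}_{loc}(H)$ or that $\cR(u)=0$. Then:

\noindent (i) Any two solutions of (\ref{sde}) driven by the same Brownian motion coincide.

\noindent (ii) The augmented filtration of $U$ is $\mathbb F$.

\noindent (iii) Equation (\ref{sde}) has a strong solution if and only if $EZ^u=1$. In this case there is an adapted map $V:\Omega\to\Omega$ with $V\circ U=U\circ V=\mathrm{id}$ $P$-a.s.
\end{thm}
\begin{proof}
We first prove a stopped form of (i). Let $X,Y$ be drifted Brownian motions whose drifts $a,b$ equal $u(X),u(Y)$ on $[0,\sigma]$, for a stopping time $\sigma\le T$. We claim that $X=Y$ on $[0,\sigma]$.

Put
$$h=(b-a)1_{[0,\sigma]},\qquad\delta_t=\int_0^t|h_r|^2dr,\qquad\tau=\inf\{t:\delta_t>0\}\wedge T.$$
We must show that $\bP(\tau<T)=0$. For $\eta>0$, let
$$J=(\tau,(\tau+\eta)\wedge\sigma],\qquad h^\eta=h1_J,\qquad Y^\eta=X+\int_0^\cdot h^\eta_tdt.$$
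On $\{\tau<T\}$ we have $\|h^\eta\|>0$. The paths $Y^\eta$ and $Y$ agree up to time $(\tau+\eta)\wedge\sigma$, so
\begin{equation}\label{fix}
h_t=u_t(Y^\eta)-u_t(X)\quad\text{for a.e. }t\in J.
\end{equation}
We apply Lemma \ref{seg} to $X$ and $Y^\eta$, and denote its weight by $m_\eta$. Note that $m_\eta\to\cE_T(a)>0$ a.s. as $\eta\to0$.

\noindent{\it Case 1: $u\in\D^{1,1}_{loc}(H)$.} Take $v\in\D^{1,1}(H)$ and let $N=\{u\ne v\}\subset\Omega$. If neither $X$ nor $Y^\eta$ lies in $N$, then (\ref{fix}) and (\ref{seg2}) give $h_t=\int_JK(t,r)h_rdr$ on $J$. Since $J$ has length at most $\eta$, this implies $\|h^\eta\|\le\|K\|_\eta\|h^\eta\|$. Consequently,
$$1_{\{\tau<T\}}\le1_N(X)+1_N(Y^\eta)+\|K\|_\eta.$$
Multiplying by $m_\eta$ and using Lemma \ref{seg}, we get
$$\bE[m_\eta;\tau<T]\le2P(N)+E\|Dv\|_\eta.$$
The last term tends to zero with $\eta$, by dominated convergence. Fatou's lemma yields $\bE[\cE_T(a);\tau<T]\le2P(N)$. As $P(N)$ can be made arbitrarily small, the claim follows.

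\noindent{\it Case 2: $\cR(u)=0$.} Take an adapted $v\in\D^{1,1}(H)$, and put
$$e=(u-v)(Y^\eta)-(u-v)(X),\qquad k_t^2=\int_{(t-\eta)\vee0}^t|K(t,r)|^2dr.$$
By (\ref{fix}) and Lemma \ref{seg}, $h_t=\int_\tau^tK(t,r)h_rdr+e_t$ on $J$. Hence, for $\eps>0$ and a.e. $t\in J$,
$$|h_t|^2\le\big(k_t\sqrt{\delta_t}+|e_t|\big)^2\le\big(k_t^2+\eps^{-2}|e_t|^2\big)(\delta_t+\eps^2).$$
We divide by $\delta_t+\eps^2$ and integrate over $J$ to obtain
$$\ln\big(1+\eps^{-2}\|h^\eta\|^2\big)\le\|K\|_\eta^2+\eps^{-2}\|e\|^2.$$
Taking square roots and using Lemma \ref{seg},
$$\bE\Big[m_\eta\sqrt{\ln(1+\eps^{-2}\|h^\eta\|^2)}\Big]\le E\|Dv\|_\eta+\frac2\eps E\|u-v\|.$$
Take the infimum over $v$, divide by $\sqrt{\ln(1/\eps)}$, and let first $\eps\to0$ and then $\eta\to0$. Since $\|\cdot\|_\eta$ is monotone in $\eta$, Fatou's lemma gives
$$\sqrt2\,\bE[\cE_T(a);\tau<T]\le2\cR(u)=0.$$
The claim is proved in both cases. Taking $\sigma=T$ gives (i).

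To prove (ii), let $u^k_t=u_t1_{\{\int_0^t|u_s|^2ds<k\}}$ and $U^k=B-\int_0^\cdot u_t^kdt$. Since $\|u^k\|^2\le k$, the measure $Z^{u^k}P$ is a probability equivalent to $P$. By the claim, two solutions with drift $u^k$ agree until the energy of one of them reaches $k$. At that time the energy of the other also equals $k$, and both drifts vanish afterwards. So the two solutions coincide.

By Lemma \ref{yw}, for each $t$ there is a Borel function $V^k_t$ with $B_t=V_t^k(U^k|_{[0,t]})$ a.s. Almost surely $U^k=U$ for large $k$. Therefore $B_t=\lim_kV_t^k(U|_{[0,t]})$ a.s., which proves (ii).

Finally, the necessity in (iii) is (\ref{law}). Conversely, suppose $EZ^u=1$. Under $Z^uP$, the process $B$ solves (\ref{sde}) with $W=U$. By (ii), $B=V(U)$ for an adapted map $V$, so this solution is strong. Moreover $U(V(U))=U$ a.s. Since $U$ has law $P$ under $Z^uP$, we get $U\circ V=\mathrm{id}$ $P$-a.s.
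\end{proof}

In many problems the density is explicit and the drift is not. For $F\in\D^{1,2}$, put
$$[F]_\eta=E\left[\left(\int_0^T\big|E[D_rF|\F_{r+\eta}]\big|^2dr\right)^{1/2}\right].$$
For $\rho\in L^1(P)$, define
\begin{equation}\label{Rrho}
\cR^*(\rho)=\inf_{0<\eta\le T}\ \liminf_{\eps\to0}\frac1{\sqrt{\ln(1/\eps)}}\inf_{F\in\mathcal S}\left(\frac{E|\rho-F|}\eps+[F]_\eta\right).
\end{equation}
Since $[F]_\eta^2\le E\|DF\|^2$, we may replace $\mathcal S$ by $\D^{1,2}$ in the last infimum. Since $[F]_T=E\|DF\|$, we may replace it by $\D^{1,1}$ when $\eta=T$. In particular, $\cR^*(\rho)=0$ if $\rho$ has bounded variation.

\begin{thm}\label{main2}
Let $Q=\rho P$ be a probability measure with $\cR^*(\rho)=0$. Then, under $Q$, the processes $B$ and $W^\rho$ generate the same augmented filtration. Thus (\ref{sde}) with drift $u^\rho$ has a strong solution of law $Q$.
\end{thm}
\begin{proof}
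Let $X,Y$ be two solutions as in Lemma \ref{yw}, with drifts $a$ and $a+h$. Define $\delta_t$, $\tau$ and $X^s$ as before, and put
$$\cE^s_t=\cE_t(a+sh),\qquad\zeta_t=\int_0^th_r\cdot dX_r.$$
We must show that $\bP(\tau<T)=0$. An $L^1$ bound on $DF$ gives only a weak type bound on the derivative of the associated integrand, and weak type bounds cannot be integrated along the segment. We therefore average in $s$ first and take quadratic variations afterwards.

\noindent{\it Step 1: Four local martingales.} Fix $F\in\mathcal S$ and $\eta>0$. Let $\Gamma_t(r)=E[D_rF|\F_{t\wedge(r+\eta)}]$. This is a bounded continuous $H$-valued martingale with $E\|\Gamma_T\|=[F]_\eta$. For $F_t$ and $\Gamma_t(r)$ we use the smooth versions obtained by integrating out the future Brownian increments. Set
$$M_t=\cE_t^1F_t(Y)-\cE_t^0F_t(X),\qquad L_t=\int_0^1\cE_t^s\Gamma_t(X^s)ds,$$
$$A_t=\int_0^1\cE_t^sF_t(X^s)ds,\qquad\tilde A_t=\int_0^1s\,\cE_t^sF_t(X^s)ds.$$

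Stop when $\int_0^t(|a|^2+|h|^2)dr+|\int_0^ta\cdot dW|+|\int_0^th\cdot dW|$ reaches a given level. Up to that time, It\^o's formula shows that $\cE_t^sF_t(X^s)$ and $\cE_t^s\Gamma_t(r)(X^s)$ are martingales. Their integrands are bounded by a constant times $1+|a_t|+|h_t|$, uniformly in $s$ and $r$. This justifies our uses of the stochastic Fubini theorem. In particular $M,L,A,\tilde A$ are continuous local martingales. We denote their integrands with respect to $W$ by a dot.

By (\ref{dens}), $\cE_t^0\rho_t(X)=\cE_t^1\rho_t(Y)=1$. So $M$ is unchanged if $F$ is replaced by $F-\rho$. Also $\|\Gamma_t\|\le E[\|\Gamma_T\|\,|\F_t]$. Hence Lemma \ref{gir} gives, for every stopping time $\sigma\le T$,
\begin{equation}\label{l1}
\bE|M_\sigma|\le2E|F-\rho|,\quad\bE\|L_\sigma\|\le[F]_\eta,\quad\bE|A_\sigma|\le E|F|,\quad\bE|\tilde A_\sigma|\le E|F|.
\end{equation}

\noindent{\it Step 2: A pointwise bound for $h$.} Let $t\le(\tau+\eta)\wedge T$. We have $h=0$ a.e. on $[0,\tau]$, and $t\wedge(r+\eta)=t$ for $r\ge\tau$. Therefore
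$$\partial_sF_t(X^s)=\int_0^t\Gamma_t(r)(X^s)\cdot h_rdr.$$
Moreover $\partial_s\cE_t^s=-(\zeta_t+s\delta_t)\cE_t^s$. Integrating $\partial_s(\cE_t^sF_t(X^s))$ over $[0,1]$, we find
\begin{equation}\label{id}
M_t=\int_0^tL_t(r)\cdot h_rdr-\zeta_tA_t-\delta_t\tilde A_t.
\end{equation}
Since $h$ is adapted, the stochastic Fubini theorem gives
$$\int_0^tL_t(r)\cdot h_rdr=\int_0^tL_r(r)\cdot h_rdr+\int_0^t\left(\int_0^qh_r^{\top}\dot L_q(r)dr\right)dW_q.$$
The martingale part of $\zeta_tA_t$ has integrand $A_th_t+\zeta_t\dot A_t$. Comparing the martingale parts of the two sides of (\ref{id}), we obtain
\begin{equation}\label{pt}
|A_t||h_t|\le|\dot M_t|+\|\dot L_t\|\sqrt{\delta_t}+|\dot A_t||\zeta_t|+|\dot{\tilde A}_t|\delta_t
\end{equation}
for a.e. $t\le(\tau+\eta)\wedge T$.

\noindent{\it Step 3: Passage to the limit.} Fix $\theta>0$. By hypothesis there are $\eta>0$, $\eps_n\downarrow0$ and $F^n\in\mathcal S$ such that
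\begin{equation}\label{appr}
\eps_n^{-1}E|F^n-\rho|+[F^n]_\eta\le\theta\sqrt{\ell_n},\qquad\ell_n:=\ln(1/\eps_n).
\end{equation}
In particular $F^n\to\rho$ in $L^1$. Let $M^n,L^n,A^n,\tilde A^n$ be the processes built from $F^n$.

Apply (\ref{l1}) and Lemma \ref{weak} to the differences $A^n-A^{n'}$. It follows that $A^n$ converges uniformly in probability to a continuous process $A^\infty$. On $[0,\tau]$ we have $A_t^n=1+\cE_t^0(F^n-\rho)_t(X)$, so $A^\infty=1$ there. Put
$$\sigma=\inf\{t:A_t^\infty\le1/2\}\wedge(\tau+\eta)\wedge T.$$
On $\{\tau<T\}$ we have $\sigma>\tau$, and hence $\delta_\sigma>0$.

With probability tending to one, $A^n\ge1/4$ on $[0,\sigma]$. On that event we square (\ref{pt}), divide by $\delta_t+\eps_n^2$ and integrate over $[0,\sigma]$. This gives
\begin{equation}\label{log}
\frac1{64}\ln\left(1+\frac{\delta_\sigma}{\eps_n^2}\right)\le\frac{\langle M^n\rangle_T}{\eps_n^2}+\langle L^n\rangle_T+\langle A^n\rangle_T\sup_t\frac{\zeta_t^2}{\delta_t+\eps_n^2}+\langle\tilde A^n\rangle_T\delta_T.
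\end{equation}
The sequences $\langle A^n\rangle_T$ and $\langle\tilde A^n\rangle_T$ are bounded in probability, by (\ref{l1}) and Lemma \ref{weak}.

The martingale part of $\zeta_t$ is a Brownian motion evaluated at time $\delta_t$, and the remaining part is at most $\|a\|\sqrt{\delta_t}$ in absolute value. Put $\lambda(x)=\ln\ln(e^e+1/x)$. By the law of the iterated logarithm, $\zeta_t^2\le\Xi\,\delta_t\lambda(\delta_t)$ for all $t$, with $\Xi$ a finite random variable. Since $\lambda(x)$ decreases and $x\lambda(x)$ increases, the supremum in (\ref{log}) is at most $\Xi\lambda(\eps_n^2)=o(\ell_n)$.

Thus the last two terms of (\ref{log}) are $o(\ell_n)$ in probability. On $\{\tau<T\}$ the left side is asymptotic to $\ell_n/32$. Using Lemma \ref{weak}, (\ref{l1}) and (\ref{appr}), we conclude that
$$\bP(\tau<T)\le\limsup_{n\to\infty}\left[\bP\Big(\langle M^n\rangle_T\ge\frac{\eps_n^2\ell_n}{144}\Big)+\bP\Big(\langle L^n\rangle_T\ge\frac{\ell_n}{144}\Big)\right]\le48\theta.$$
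As $\theta$ is arbitrary, $X=Y$. Lemma \ref{yw} completes the proof.
\end{proof}

\begin{cor}\label{chaos}
The conclusions of Theorem \ref{main1} hold if $u$ is adapted, $E\|u\|^2<\infty$ and $E\|u-\Pi_Nu\|^2=o(1/N)$. The conclusions of Theorem \ref{main2} hold for a probability density $\rho\in L^2$ with $E|\rho-\Pi_N\rho|^2=o(1/N)$.
\end{cor}
\begin{proof}
Put $q_N=E\|u-\Pi_Nu\|^2$. The process $\Pi_Nu$ is adapted, and
$$E\|D\Pi_Nu\|^2=\sum_{n=1}^Nn(q_{n-1}-q_n)\le\sum_{n=0}^{N-1}q_n=o(\ln N).$$
Taking $\eta=T$, $\eps=N^{-1/2}$ and $v=\Pi_Nu$ in (\ref{Ru}) gives $\cR(u)=0$. The same argument gives $\cR^*(\rho)=0$.
\end{proof}

The following example shows that these thresholds are sharp. It is Tsirelson's drift \cite{Ts} with the fractional part replaced by a tent map.

\begin{exam}\label{ex}
Let $d=T=1$. For $k\ge0$, let $I_k=(2^{-k-1},2^{-k}]$, and let $m_k(w)$ be the increment of $w$ over $I_k$ divided by $|I_k|$. Put
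$$g(x)=2\,\mathrm{dist}(x,\mathbb Z),\qquad u_t(w)=g(m_{k+1}(w))\quad\text{for }t\in I_k.$$
Then $0\le u\le1$. Since $g$ is $2$-Lipschitz and $|I_k|=2|I_{k+1}|$, we also have
$$\Big\|u\Big(w+\int_0^\cdot h_tdt\Big)-u(w)\Big\|\le\sqrt8\,\|h\|,\qquad h\in H.$$

\noindent (i) {\it We have $\cR(u)<\infty$ and $\cR^*(Z^u)<\infty$.} The process $v^n=u1_{(2^{-n},1]}$ satisfies $\|u-v^n\|\le2^{-n/2}$ and $\|Dv^n\|^2=8n$. Pinsker's inequality gives $E|Z^u-Z^{v^n}|\le2^{-n/2}$. Lemma \ref{fisher} gives $E\|DZ^{v^n}\|\le C(1+\sqrt{8n})$. Now take $\eta=1$ and $\eps=2^{-n/2}$ in (\ref{Ru}) and (\ref{Rrho}).

\noindent (ii) {\it We have $E\|u-\Pi_Nu\|^2\le C/N$.} The $j$th Fourier coefficient of $g$ is $O(j^{-2})$. So its Fourier sum $g_j$ of order $j$ satisfies
$$\int_0^1|g-g_j|^2dx\le Cj^{-3},\qquad\int_0^1|g_j''|^2dx\le Cj.$$
Let $\xi$ be a standard normal Wiener integral and $1\le\sigma\le\sqrt N$. The law of $\sigma\xi$ modulo $1$ has density at most $2$. The Hermite expansion gives $E|f(\xi)-\Pi_Nf(\xi)|^2\le N^{-2}E|f''(\xi)|^2$ for $f\in C_b^\infty$. With $j=\lceil\sqrt N/\sigma\rceil$, we get
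$$E|g(\sigma\xi)-\Pi_Ng(\sigma\xi)|^2\le C\big(j^{-3}+\sigma^4jN^{-2}\big)\le C(\sigma^2/N)^{3/2}.$$
Since $m_{k+1}(B)$ has variance $2^{k+2}$,
$$E\|u-\Pi_Nu\|^2\le C\sum_{k\ge0}2^{-k}\min\big\{1,(2^k/N)^{3/2}\big\}\le C/N.$$

\noindent (iii) {\it Equation (\ref{sde}) has no strong solution.} The map $g$, taken modulo $1$, preserves the uniform law on $\mathbb R/\mathbb Z$, and so does every rotation. Kolmogorov's extension theorem therefore gives a Brownian motion $W$ and variables $\theta_k$, each uniform and independent of $W$, such that
$$\theta_k=m_k(W)+g(\theta_{k+1})\pmod1,\qquad k\ge0.$$
Let $\mathcal G_t$ be generated by $W|_{[0,t]}$ and by the $\theta_k$ with $2^{-k}\le t$. For these $k$, the $\sigma$-fields $\sigma(W|_{[0,t]},\theta_k)$ increase with $k$, and each is independent of the increments of $W$ after $t$. So $W$ is a Brownian motion for $(\mathcal G_t)$ and for its usual augmentation.

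Let $X$ have drift $g(\theta_{k+1})$ on $I_k$. Then $m_k(X)=\theta_k$ modulo $1$, so $X$ solves (\ref{sde}). It is not a function of $W$, because $\theta_0$ is not. By (\ref{law}), every solution $(X,W)$ has the law of $(B,U)$ under $Z^uP$. Hence no solution is strong, and $U$ does not generate $\mathbb F$.
\end{exam}

\section{Applications}\label{app}
We now apply Theorem \ref{main2} to three measures whose drifts have no explicit form.

\subsection{Conditioned Brownian motion}
An event $A$ has \emph{finite perimeter} if $1_A$ has bounded variation. F\"ollmer's identity \cite{Fo} expresses $\ln(1/P(A))$ as the energy of the drift of $P(\cdot|A)$. For sets of finite perimeter, this drift can be computed from the driving noise. The result applies to the deviation events estimated in \cite{Dung} when the integrand itself is differentiable.

\begin{prop}
Let $A$ have finite perimeter and $P(A)>0$. Then
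$$\ln\frac1{P(A)}=\min\left\{\frac12E\|a\|^2:\ a\text{ is }\mathbb F\text{-adapted and }B+\int_0^\cdot a_tdt\in A\ a.s.\right\},$$
and the minimum is attained by a drift for which $B+\int_0^\cdot a_tdt$ has law $P(\cdot|A)$. If $u\in\D^{1,2}(H)$ is adapted, then $\{\sup_{t\le T}\int_0^tu_s\cdot dB_s>x\}$ has finite perimeter for almost every $x$.
\end{prop}
\begin{proof}
Let $a$ be admissible with $E\|a\|^2<\infty$. Lemma \ref{gir} and Jensen's inequality give $P(A)\ge E\cE_T(a)\ge\exp(-\frac12E\|a\|^2)$.

Now let $\rho=1_A/P(A)$. Since $\rho_t\le1/P(A)$, localization in (\ref{dens}) gives $\frac12E_Q\|u^\rho\|^2\le\ln(1/P(A))$. By Theorem \ref{main2}, $u^\rho$ is an adapted functional of the $Q$-Brownian motion $W^\rho$. Evaluating this functional at $B$ under $P$ gives a minimizer.

For the last assertion, the supremum $G$ belongs to $\D^{1,2}$ by \cite[Lemma 1.3.4 and Proposition 2.1.10]{Nu}. The measure $\nu(dx)=E[\|DG\|;G\in dx]$ is finite, so $n\nu([x,x+1/n])$ is bounded in $n$ for a.e. $x$. Let $\chi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Then $F^n=\chi(n(G-x))$ converges to $1_{\{G>x\}}$ in $L^1$, and $E\|DF^n\|\le\|\chi'\|_\infty n\nu([x,x+1/n])$.
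\end{proof}

\subsection{The innovations problem with feedback}
Let $\theta$ be a $\mathcal G_0$-measurable signal with values in a Polish space. It is observed through an adapted process
$$Y_t=W_t+\int_0^tz_s(\theta,Y)ds,$$
where $z$ is jointly measurable and non-anticipating in its last argument. The innovations problem asks whether $Y$ can be recovered from
$$\hat W_t=Y_t-\int_0^t\bE[z_s(\theta,Y)\,|\,Y_r,\ r\le s]\,ds.$$
Allinger and Mitter \cite{AM} proved that it can when $z$ does not depend on $Y$ and $\bE\|z\|^2<\infty$. With arbitrary feedback it cannot, by \cite{Ts}.

\begin{prop}
Suppose that, for every value $x$ of the signal, $z(x,\cdot)\in\D^{1,2}(H)$ and $\|Dz(x,\cdot)\|\le g(x,\cdot)$ $P$-a.s., where $g$ is jointly measurable. If
$$\bE\big[\|z(\theta,Y)\|+g(\theta,Y)\big]<\infty,$$
then $Y$ and $\hat W$ generate the same augmented filtration.
\end{prop}
\begin{proof}
Let $\pi$ be the law of $\theta$. By (\ref{law}), for $\pi$-a.e. $x$ the conditional law of $Y$ given $\theta=x$ has density $\rho^x=Z^{z(x,\cdot)}$. Lemma \ref{fisher} shows that $\rho^x\in\D^{1,1}$ for $\pi$-a.e. $x$.

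The map $x\mapsto\rho^x$ is measurable into $L^1$. It is therefore measurable into $\D^{1,1}$, a separable Banach space that embeds continuously in $L^1$. By Lemma \ref{fisher} again,
$$\int E\|D\rho^x\|\,\pi(dx)\le C\,\bE\big[\|z(\theta,Y)\|+g(\theta,Y)\big]<\infty.$$
So the density $\rho=\int\rho^x\pi(dx)$ of $Y$ is a Bochner integral in $\D^{1,1}$, and Theorem \ref{main2} applies. Finally $\hat W=W^\rho(Y)$, because both processes are the martingale part of $Y$ in its own filtration.
\end{proof}

\subsection{The planar Edwards polymer}
Let $d=2$ and $T=1$, and let $p_\kappa$ be the centered Gaussian density with covariance $\kappa I$. Put
$$\gamma^\kappa=\iint_{0<s<t<1}\big(p_\kappa(B_t-B_s)-Ep_\kappa(B_t-B_s)\big)dsdt.$$
Varadhan's construction \cite{Va} gives a limit $\gamma$, the renormalized self-intersection local time. It also gives a constant $b>0$ such that
\begin{equation}\label{var}
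\|\gamma^\kappa-\gamma\|_{L^2}\le C\kappa^b,\qquad\sup_{0<\kappa\le1}Ee^{-\beta\gamma^\kappa}<\infty\quad\text{for all }\beta>0.
\end{equation}
The Edwards measure has density $\rho=c\,e^{-\beta\gamma}$, where $c$ is the normalizing constant. It is known that $\gamma\notin\D^{1,2}$ \cite{AHZ}. Here we use both the logarithmic factor and the parameter $\eta$ in (\ref{Rrho}).

\begin{prop}
For every $\beta>0$, the planar Edwards measure is the law of a strong solution of (\ref{sde}) with drift $u^\rho$. In particular, its filtration is generated by a planar Brownian motion.
\end{prop}
\begin{proof}
We show that $\cR^*(\rho)=0$. Let $0<\kappa\le1/2$.

We first need a second moment bound. Let $B',B''$ be independent planar Brownian motions and $x,y\in[0,1]$. We claim that
\begin{equation}\label{four}
E\left|\int_0^x\!\!\int_0^y\nabla p_\kappa(B_s'+B_t'')dtds\right|^2\le Cy^{1/4}\ln\frac1\kappa,\qquad
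E\left|\int_0^x\!\!\int_0^yp_\kappa(B_s'+B_t'')dtds\right|^2\le C.
\end{equation}
Put $e_x(\xi)=\min(x,2|\xi|^{-2})$. Splitting according to the order of $s$ and $s'$, we have
$$0\le\psi_x(\xi,\xi'):=\int_0^x\!\!\int_0^xEe^{i\xi\cdot B_s'-i\xi'\cdot B_{s'}'}dsds'\le e_x(\xi'-\xi)\big(e_1(\xi)+e_1(\xi')\big).$$
By Fourier inversion, the first expectation in (\ref{four}) is at most
$$\iint|\xi||\xi'|e^{-\kappa(|\xi|^2+|\xi'|^2)/2}\psi_x\psi_y\,d\xi d\xi'.$$
By symmetry we may restrict to $|\xi|\le|\xi'|$. With $q=\xi'-\xi$ we have $|\xi'|\le(1+|\xi|)(1+|q|)$, so the integral is at most
$$C\int(1+|\xi|)^2e_1(\xi)^2e^{-\kappa|\xi|^2/2}d\xi\ \int(1+|q|)e_1(q)e_y(q)dq.$$
The first factor is $O(\ln(1/\kappa))$. The second is $O(y^{1/4})$, because $e_y\le y^{1/4}e_1^{3/4}$. Without the gradient, the same computation gives the bound $C(\int e_1^2)^2<\infty$. This proves (\ref{four}).

Now put $F^\kappa=c\,e^{-\beta\gamma^\kappa}\in\D^{1,2}$. By (\ref{var}), $E|F^\kappa-\rho|\le C\kappa^b$ and $F^\kappa\to\rho$ in $L^4$. We have $DF^\kappa=-\beta F^\kappa D\gamma^\kappa$ and
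$$D_r\gamma^\kappa=\int_0^r\!\!\int_r^1\nabla p_\kappa(B_t-B_s)dtds=n_r+f_r,$$
where $n_r$ is the contribution of $t\le r+2\eta$ and $f_r$ is the rest. The paths before and after time $r$, seen from $B_r$, are independent Brownian motions. So (\ref{four}) applies to $D_r\gamma^\kappa$ and to $n_r$.

Fix $\Theta\in\mathcal S$ and write
$$F^\kappa D_r\gamma^\kappa=(F^\kappa-\Theta)D_r\gamma^\kappa+\Theta n_r+\Theta f_r.$$
We bound the contribution of each term to $[F^\kappa]_\eta/\beta$.

By the conditional and the ordinary Cauchy--Schwarz inequalities, the first term contributes at most
$$\Big(E\sup_tE[(F^\kappa-\Theta)^2|\F_t]\Big)^{1/2}\big(E\|D\gamma^\kappa\|^2\big)^{1/2}.$$
By Doob's inequality and (\ref{four}), this is at most $C\|F^\kappa-\Theta\|_{L^4}\sqrt{\ln(1/\kappa)}$. The second term contributes at most $C\|\Theta\|_\infty\eta^{1/8}\sqrt{\ln(1/\kappa)}$, again by (\ref{four}).

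The third term vanishes unless $r+2\eta<1$. In that case let
$$\alpha_r=\int_0^r\!\!\int_{r+2\eta}^1p_\kappa(B_t-B_s)dtds,$$
and let $h\in H$ be $\eta^{-1}1_{(r+\eta,r+2\eta]}$ times the $i$th coordinate vector. The $i$th coordinate of $f_r$ is $\langle D\alpha_r,h\rangle$. Gaussian integration by parts after time $r+\eta$ gives
$$E[\Theta f_r^i|\F_{r+\eta}]=E\Big[\alpha_r\Big(\Theta\int_0^1h_t\cdot dB_t-\langle D\Theta,h\rangle\Big)\Big|\F_{r+\eta}\Big].$$
The square of this expression is at most $C_\Theta\eta^{-1}E[\alpha_r^2|\F_{r+\eta}]$. Since $p_\kappa\ge0$, (\ref{four}) gives $E\alpha_r^2\le C$. So the third contribution is bounded uniformly in $\kappa$.

Taking $\eps=\kappa^b$ in (\ref{Rrho}) and letting $\kappa\to0$, we obtain
$$\cR^*(\rho)\le C\big(\|\rho-\Theta\|_{L^4}+\|\Theta\|_\infty\eta^{1/8}\big),$$
with $C$ independent of $\Theta$ and $\eta$. Let first $\eta\to0$ and then $\Theta\to\rho$ in $L^4$. This gives $\cR^*(\rho)=0$, and Theorem \ref{main2} completes the proof.
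\end{proof}

\end{document}
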